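\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{\textbf{Global Controllability of a Drift-Diffusion System of Distinct Species by One Localized Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study any number of diffusing species that drift in a common self-consistent potential, in a smooth bounded domain, with Neumann boundary conditions and no reaction terms. This covers the Poisson--Nernst--Planck and semiconductor drift-diffusion equations in dimension at least two, and parabolic-elliptic Keller--Segel systems. One scalar control acts in the elliptic equation on an arbitrary open set. Among nonnegative states with given positive masses, the system is shown to be globally approximately controllable in every time if and only if all mobilities are nonzero and no two species share both their diffusivity and their mobility. If the mobilities are nonzero and the diffusivities are pairwise distinct, a bounded control drives every such state exactly, in any time, to any nonnegative free trajectory with the same masses. The densities remain nonnegative.
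\end{abstract}

\section{Introduction and main results}

The subject of this paper is the controlled parabolic-elliptic system
\begin{equation}\label{e}
\begin{cases}
\partial_t u_i=\nabla\cdot(d_i\nabla u_i-\chi_iu_i\nabla v) & \mathrm{in}\ \Omega\times(0,T),\quad i=1,\dots,m,\\
0=\Delta v-\gamma v+\delta\cdot u+q+\mathbf{1}_\omega f & \mathrm{in}\ \Omega\times(0,T),\\
\partial_\nu u_i=0,\ \partial_\nu v=0 & \mathrm{on}\ \partial\Omega\times(0,T),\\
u(x,0)=u_0(x) & x\in\Omega.
\end{cases}
\end{equation}
Here $u=(u_1,\dots,u_m)$ collects the densities of $m$ species, $v$ is the potential, and the scalar function $f$ is the only control. The diffusivities $d_i>0$, the signed mobilities $\chi_i\in\R$, the vector $\delta\in\R^m$ and the number $\gamma\ge0$ are constants, and $q\in C^\infty(\overline\Omega)$ is a fixed source.

\bigskip

For $\gamma=0$, $\delta_i=z_i$ and $\chi_i=-d_iz_i$, system \eqref{e} is the Poisson--Nernst--Planck model of ions with valences $z_i$ in an insulated vessel. With two species of valences $\pm1$, it is the drift-diffusion model of a semiconductor with doping profile $q$ and no recombination \cite{MRS}. The control is then an external charge placed in $\omega$. For $\gamma,\chi_i,\delta_i>0$ it is a Keller--Segel model of populations attracted by one chemical, which the control supplies or removes. In that case free solutions may blow up \cite{Nagai}.

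\bigskip

We ask whether one localized source can steer all the species independently, from arbitrary data and in an arbitrarily short time. The control appears in none of the evolution equations. It acts through a single gradient field, which is common to all species and is constrained by the elliptic equation outside $\omega$. It cannot change the sign or the mass of a density.

\bigskip

Guo and Zhang \cite{GZ} proved local null controllability of the one-species chemotaxis system, with the control in the density equation. They pointed to the semiconductor drift-diffusion equations as a further system to be treated, and that remark is our starting point. For the fully parabolic one-species model, local controllability was obtained near constant states by Chaves-Silva and Guerrero \cite{CG}, with a control on the chemical and uniformly in the parabolic-elliptic limit, and near positive trajectories in \cite{GZ2}. Recently Tao and Yang \cite{TY} proved small-time global exact controllability of a one-species chemotaxis-fluid system, using boundary controls on the cells, the chemical and the fluid. Duprez and Lissy \cite{DL} proved local controllability to trajectories for one Fokker--Planck equation controlled by a localized vector field. Linear and semilinear systems of two parabolic equations and one elliptic equation, with one control, are studied in \cite{FLM}. We know of no controllability result for \eqref{e} with $m\ge2$, even a local one.

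\bigskip

Our argument has two parts. First, a small and rapidly oscillating travelling wave of potential in $\omega$ transports the $i$th species at a speed proportional to $\chi_i^2/(1+d_i^2)$. This is the stochastic Stokes drift of Jansons and Lythe \cite{JL}. Lie brackets multiply such speeds, so polynomial interpolation separates the species, as in ensemble control \cite{LK}. The long-range field then carries this independent action from $\omega$ to all of $\Omega$. The framework of flows reachable in small time, combined with Moser's construction \cite{Moser}, is adapted from the work of Beauchard and Pozzoli \cite{BP} on Schr\"odinger equations.

Second, we prove exact controllability near a trajectory up to finitely many directions. Unique continuation can fail for parabolic systems with variable first-order couplings \cite{DL2}, and we never use it for the adjoint system. We eliminate components by products of heat operators, as in \cite{ABDG}, and absorb the resulting commutators by a Hardy inequality in time. What is left is compact; see \cite{LLZ} for the general notion of finite codimensional controllability. The missing directions are supplied by the first part, through a use of Brouwer's theorem in the manner of \cite{AS,Sh}.

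\bigskip

In all that follows, $\Omega\subset\R^N$ is bounded, connected and smooth, $\omega\subset\Omega$ is open and nonempty, and $Q=\Omega\times(0,T)$. We write $|\cdot|_r$ and $\|\cdot\|_r$ for the norms of $L^r(\Omega)$ and $L^r(Q)$, and $\langle\cdot,\cdot\rangle$ for duality pairings. We fix a finite $p>\max\{N,2\}$ and masses $M_1,\dots,M_m>0$, and set
\[
X=L^p(\Omega)^m,\qquad \cP=\Big\{u\in X \;\Big|\; u_i\ge0,\ \int_\Omega u_i\,dx=M_i\ \text{ for all } i\Big\}.
\]
Our standing assumption is that
\begin{equation}\label{H}
\text{either}\quad\gamma>0,\qquad\text{or}\quad\gamma=0,\quad N\ge2,\quad \sum_i\delta_iM_i+\int_\Omega q\,dx=0.
\end{equation}
The last equality is charge neutrality. When $\gamma=0$, the potential is determined up to a function of $t$.

\begin{definition}
A control is \textit{admissible} if it belongs to $C^2(\overline Q)$, vanishes for $x$ outside a compact subset of $\omega$, vanishes near $t=0$ and at $t=T$, and, when $\gamma=0$, has zero mean at each time. A \textit{solution} of \eqref{e} is a pair
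\[
u\in C([0,T];X)\cap L^2(0,T;H^1(\Omega))^m,\qquad v\in L^\infty(0,T;W^{2,p}(\Omega))
\]
that satisfies \eqref{e} in the usual weak sense. It is \textit{free} if $f=0$.
\end{definition}

Our main results are the following.

\begin{theorem}\label{th-app}
Assume \eqref{H} and let $T>0$. The following are equivalent.

\emph{(i)} For all $u_0,u_T\in\cP$ and $\varepsilon>0$, there is an admissible control for which \eqref{e} has a solution on $[0,T]$ with $|u(T)-u_T|_p<\varepsilon$.

\emph{(ii)} The coefficients satisfy
\begin{equation}\label{distinct}
\chi_i\neq0\ \text{ for all } i,\qquad (d_i,\chi_i)\neq(d_j,\chi_j)\ \text{ for } i\neq j.
\end{equation}
\end{theorem}

\begin{theorem}\label{th-exact}
Assume \eqref{H}, and suppose that
\begin{equation}\label{kalman}
\chi_i\neq0\ \text{ for all } i,\qquad d_i\neq d_j\ \text{ for } i\neq j.
\end{equation}
Let $T>0$, and let $(\bar u,\bar v)$ be a free solution on $[0,T]$ with $\bar u(0)\in\cP$. For every $u_0\in\cP$ there is an admissible control for which \eqref{e} has a solution on $[0,T]$ with $u(t)\in\cP$ for all $t$ and
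\[
u(T)=\bar u(T).
\]
\end{theorem}

\begin{remark}
For the semiconductor model with $N\ge2$, condition \eqref{distinct} always holds, and \eqref{kalman} holds when electrons and holes have different diffusivities. For the Keller--Segel model with $q=0$ and distinct diffusivities, data that would blow up without control can be brought exactly to the constant state of the same masses. We give no estimate on the size of the controls.
\end{remark}

\begin{remark}
If $\delta_1\ne0$, the control can be placed in the first density equation instead, as in \cite{GZ}. Indeed, replace $u_1$ by $u_1+f/\delta_1$. This removes $f$ from the elliptic equation, leaves the initial and final states unchanged, and adds to the first equation the bounded source $\delta_1^{-1}[\partial_tf-\nabla\cdot(d_1\nabla f-\chi_1f\nabla v)]$, which is supported in $\omega$. The first density may then become negative inside $\omega$.
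\end{remark}

\begin{remark}
We leave exact controllability open when \eqref{distinct} holds but two diffusivities coincide. Our local argument does need \eqref{kalman}. If $d_i=d_j$ and $y$ solves the linearization at a constant state $\bar u$, then $\chi_j\bar u_jy_i-\chi_i\bar u_iy_j$ solves an uncontrolled heat equation.
\end{remark}

Section 2 contains preliminary results. Section 3 shows that the species can be transported independently. Section 4 treats exact controllability near a trajectory. The two theorems are proved in Section 5.

\section{Some preliminary results}

Fix a ball $B$ with $\overline B\subset\omega$, and a function $0\le\zeta\in C_c^\infty(\omega)$ equal to $1$ on $B$. If $\gamma>0$, let $G$ be the inverse of $\gamma-\Delta$ with the Neumann condition. If $\gamma=0$, let $w=Gh$ solve
\[
-\Delta w=h-\zeta\,\frac{\int_\Omega h}{\int_\Omega\zeta},\qquad \partial_\nu w=0,\qquad\int_\Omega\zeta w\,dx=0.
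\]
In both cases $G$ is symmetric and gains two derivatives in Sobolev spaces, and $(\gamma-\Delta)Gh=h$ when $h$ has zero mean. Moreover,
\begin{equation}\label{G}
|\nabla Gh|_\infty\le C|h|_p,\qquad \nabla G(\gamma-\Delta)g=\nabla g\quad\text{for } g\in C_c^\infty(\Omega).
\end{equation}
System \eqref{e} becomes
\begin{equation}\label{eG}
\partial_tu_i=\nabla\cdot\big(d_i\nabla u_i-\chi_iu_i\nabla G(\delta\cdot u+q+f)\big),\qquad\partial_\nu u_i=0.
\end{equation}
We work with \eqref{eG} and ignore the zero mean condition on $f$. This is harmless, because for $\gamma=0$ we may subtract $\zeta\int f/\int\zeta$ from $f$ without changing $Gf$.

\begin{proposition}\label{wp}
For $u_0\in X$ and $f\in L^\infty(Q)$, system \eqref{eG} has a unique maximal solution. Its lifespan is bounded below in terms of $|u_0|_p$ and $\|f\|_\infty$. The pairs $(u_0,f)$ for which it exists on $[0,T]$ form an open set, on which it depends continuously on $(u_0,f)$ in $C([0,T];X)$. Masses and nonnegativity are preserved. If $f$ is smooth, then $u$ is smooth on $\overline\Omega$ for $t>0$, and it is strictly positive there if $u_0\in\cP$.
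\end{proposition}

\noindent\textit{Proof.}\quad These facts are standard. The Neumann heat semigroup satisfies $|e^{t\Delta}\nabla\cdot J|_p\le Ct^{-1/2}|J|_p$, and by \eqref{G} the drift flux is a locally Lipschitz function from $X$ to $L^p$. The contraction principle gives the assertions on existence and dependence. The rest follows from the divergence structure, parabolic regularity and the maximum principle \cite{LSU}. \hfill$\Box$

\bigskip

The next estimate is uniform over a class of large and oscillating potentials.

\begin{lemma}\label{energy}
Let $0<\tau\le1$, let $\xi$ be smooth on $\overline\Omega\times[0,\tau]$ with $\partial_\nu\xi=0$, and put $Lz=\partial_tz-\nabla\cdot(d\nabla z-\chi z\nabla\xi)$, where $d>0$. Suppose that a smooth function $\mu$ satisfies
\begin{equation}\label{mu}
\tfrac12\le\mu\le2,\qquad\partial_\nu\mu=0,\qquad|L\mu|\le\Lambda/\tau .
\end{equation}
Let $z\in C([0,\tau];L^p(\Omega))$ be smooth for $t>0$, with $Lz=R+\nabla\cdot J$ and $\partial_\nu z=J\cdot\nu=0$. Then, for $t\le\tau$,
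\[
|z(t)|_p\le C\Big(|z(0)|_p+\int_0^t|R|_p\,dt'+\Big(\int_0^t|J|_p^2\,dt'\Big)^{1/2}\Big),\qquad C=C(\Lambda,d,p).
\]
\end{lemma}

\noindent\textit{Proof.}\quad Put $w=z/\mu$ and multiply the equation by $|w|^{p-2}w$. Integration by parts gives
\begin{multline*}
\frac1p\frac{d}{dt}\int_\Omega\mu|w|^p+d(p-1)\int_\Omega\mu|w|^{p-2}|\nabla w|^2\\
=-\frac{p-1}{p}\int_\Omega|w|^pL\mu+\int_\Omega R|w|^{p-2}w-(p-1)\int_\Omega|w|^{p-2}J\cdot\nabla w .
\end{multline*}
By the inequalities of Young and H\"older, $Y=(\int\mu|w|^p)^{1/p}$ satisfies
$(Y^2)'\le C(\Lambda\tau^{-1}Y^2+|R|_pY+|J|_p^2)$. Gronwall's lemma gives the claim. \hfill$\Box$

\section{Independent transport of the species}

Let $Z=(Z_1,\dots,Z_m)$ be a tuple of smooth vector fields on $\overline\Omega$ tangent to $\partial\Omega$, with flows $e^{sZ_i}$. For $u\in X$, let $\cT_Z(s)u$ be the value at time $s$ of the solution of
\[
\partial_sU_i+\nabla\cdot(U_iZ_i)=0,\qquad U(0)=u.
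\]
Its $i$th component is the push-forward of the density $u_i$ by $e^{sZ_i}$.

\begin{definition}
A continuous map $F:\R^n\times X\to X$ is \textit{realizable} if the following holds for every compact $K\subset\R^n\times X$ and every $\varepsilon>0$. There are $\tau\in(0,\varepsilon)$ and controls $f_s\in C_c^\infty(B\times(0,\tau))$, depending continuously on $s\in\R^n$ in the $L^\infty$ norm, such that for $(s,u_0)\in K$ the solution of \eqref{eG} with data $(u_0,f_s)$ exists on $[0,\tau]$ and satisfies $|u(\tau)-F(s,u_0)|_p<\varepsilon$. We denote by $\g$ the set of tuples $Z$ for which $(s,u)\mapsto\cT_Z(s)u$ is realizable.
\end{definition}

\begin{theorem}\label{th-transport}
Under \eqref{H} and \eqref{distinct}, $C_c^\infty(\Omega;\R^N)^m\subset\g$.
\end{theorem}

For the proof we need the closure properties of $\g$ and two families of its elements.

\begin{lemma}\label{lie}
Realizability is preserved by continuous changes of the parameter, by compositions $F_2(s,F_1(s,u))$, and by limits that are uniform on compact sets. The set $\g$ is a Lie algebra for the componentwise bracket. If $Z,Z'\in\g$ and $r\in\R$, then $((e^{rZ_i})_*Z_i')_i\in\g$.
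\end{lemma}

\noindent\textit{Proof.}\quad Changes of parameter and limits are immediate. For a composition, first realize $F_2$ on the compact set $\{(s,F_1(s,u))\mid(s,u)\in K\}$. By Proposition \ref{wp} and compactness, the same controls work when the initial states are perturbed by less than some $\varepsilon'>0$. Then realize $F_1$ with error less than $\varepsilon'$, and concatenate the controls.

If diffeomorphisms of $\overline\Omega$ converge in $C^1$ to a diffeomorphism, their push-forward operators are uniformly bounded on $L^p$ and converge on continuous functions. Hence they converge uniformly on compact subsets of $L^p$. The product formula
\[
(e^{sZ_i/n}\circ e^{sZ_i'/n})^n\longrightarrow e^{s(Z_i+Z_i')}
\]
holds in $C^1$, locally uniformly in $s$, so $\g$ is a vector space. The last assertion follows by considering $\cT_Z(r)\cT_{Z'}(s)\cT_Z(-r)$. Finally, $r^{-1}((e^{-rZ_i})_*Z'_i-Z_i')\to[Z_i,Z_i']$ smoothly as $r\to0$, so the flows converge in $C^1$ and the bracket belongs to $\g$. \hfill$\Box$

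\begin{proposition}\label{gen}
Let $c_i=\chi_i^2/(2+2d_i^2)$, and let $e_1,\dots,e_N$ be the standard basis of $\R^N$. For $h,a\in C_c^\infty(B)$ and $1\le j\le N$, the set $\g$ contains
\[
\text{\emph{(a)}}\quad Z=(\chi_i\nabla Gh)_i,\qquad\qquad\text{\emph{(b)}}\quad Z=(c_ia^2e_j)_i .
\]
\end{proposition}

\noindent\textit{Proof.}\quad Fix a compact set $K\subset\R\times X$, so that $s$ stays bounded. Take $\vartheta\in C_c^\infty(0,1)$ with $\int\vartheta^2=1$. For $\tau\le1$ and $U^0$ in a finite subset of $C_c^\infty(\Omega)^m$, put $U(t)=\cT_Z\big(s\int_0^{t/\tau}\vartheta^2\big)U^0$. Then
\begin{equation}\label{U}
\partial_tU_i+\frac s\tau\,\vartheta(t/\tau)^2\,\nabla\cdot(U_iZ_i)=0 .
\end{equation}
The function $U$ vanishes near $\partial\Omega$, and its space derivatives are bounded independently of $\tau$.

Given a control $f_s$, let $L_i$ be the operator of Lemma \ref{energy} with coefficients $d_i,\chi_i$ and $\xi=Gf_s$. We shall construct $f_s$ together with functions $\mu_i$ satisfying \eqref{mu}, where $\Lambda$ is independent of $\tau$ and $U^0$, and smooth functions $V_i$ such that
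\begin{equation}\label{V}
V(0)=U^0,\qquad V(\tau)=\cT_Z(s)U^0,\qquad\partial_\nu V=0,\qquad|L_iV_i|\le C(U^0).
\end{equation}

In case (a), take $f_s=s\tau^{-1}\vartheta(t/\tau)^2h$, $\mu_i=1$ and $V=U$. Then $L_i\mu_i=\chi_i\Delta\xi$ and $L_iV_i=-d_i\Delta U_i$, as required.

In case (b), let $e=e_j$ for $s\ge0$ and $e=-e_j$ for $s<0$. For a small $\ell>0$, put
\[
A=\Big(\frac{|s|}{\tau}\Big)^{1/2}\vartheta(t/\tau)\,a(x),\qquad\alpha=\frac{e\cdot x}{\ell}-\frac t{\ell^2},\qquad f_s=(\gamma-\Delta)\big(\ell^{1/2}A\cos\alpha\big).
\]
This control is continuous in $s$, and $\nabla\xi=\nabla(\ell^{1/2}A\cos\alpha)$ by \eqref{G}. Drop the index $i$. On functions $z(x,t,\alpha)$ we have $L=\sum_{k=0}^5\ell^{(k-4)/2}L^{(k)}$, where
\begin{align*}
L^{(0)}z&=-z_\alpha-dz_{\alpha\alpha}, & L^{(1)}z&=-\chi A(z\sin\alpha)_\alpha,\\
L^{(2)}z&=-2d\,e\cdot\nabla z_\alpha, & L^{(3)}z&=\chi(e\cdot\nabla A)(z\cos\alpha)_\alpha-\chi\, e\cdot\nabla(Az)\sin\alpha,\\
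L^{(4)}z&=\partial_tz-d\Delta z, & L^{(5)}z&=\chi\nabla\cdot(z\nabla A)\cos\alpha .
\end{align*}
Given a smooth $z_0(x,t)$, we look for $z=\sum_{n=0}^4\ell^{n/2}z_n$, where $z_1,\dots,z_4$ are trigonometric polynomials in $\alpha$ with zero average. Since $L^{(0)}$ is invertible on such polynomials, we can choose them successively so that
\[
S_n=\sum_{k=0}^nL^{(k)}z_{n-k}\qquad(0\le n\le4)
\]
does not depend on $\alpha$. They are supported in the support of $A$, and
\[
z_1=\frac{\chi Az_0}{1+d^2}\,(d\cos\alpha-\sin\alpha).
\]
The terms containing $L^{(0)}$, $L^{(1)}$ or $L^{(2)}$ have zero average, and so does $L^{(3)}z_0$. Hence $S_0=\dots=S_3=0$, and $S_4$ is the average of $L^{(4)}z_0+L^{(3)}z_1$. This gives
\begin{equation}\label{stokes}
Lz=\partial_tz_0-d\Delta z_0+\nabla\cdot(cA^2z_0\,e)+O(\ell^{1/2}),\qquad z=z_0+O(\ell^{1/2}),
\end{equation}
where, for fixed $\tau$, the errors are uniform in $x,t,s$. Let $\mu_i$ and $V_i$ be the functions $z$ obtained from $z_0=1$ and $z_0=U_i$. By \eqref{U} and \eqref{stokes}, they satisfy \eqref{mu} and \eqref{V} once $\ell$ is small in terms of $\tau$ and the finitely many $U^0$.

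We now conclude in both cases. The solution of \eqref{eG} satisfies $L_iu_i=\nabla\cdot J_i$, with
\[
J_i=-\chi_iu_i\nabla G(\delta\cdot u+q),\qquad|J|_p\le C(1+|u|_p^2).
\]
As long as it exists, Lemma \ref{energy} gives
$|u(t)|_p\le C|u_0|_p+C\sqrt\tau\,(1+\sup_{[0,t]}|u|_p^2)$.
By continuity, for small $\tau$ it exists on $[0,\tau]$ and is bounded uniformly on $K$. Lemma \ref{energy} applied to $u-V$ then yields
\[
|u(\tau)-\cT_Z(s)u_0|_p\le C\big(|u_0-U^0|_p+\sqrt\tau\,\big)+C(U^0)\,\tau,
\]
where the first constant is independent of $U^0$ and $\tau$. It remains to choose the $U^0$ as a sufficiently fine finite net for the initial states in $K$, then $\tau$, and in case (b) finally $\ell$. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-transport}.}\quad
\textit{Step 1. Separation of the species in $B$.} Consider the vector space
\[
\mathcal A=\{b\in\R^m\mid(b_iY)_i\in\g\ \text{ for all } Y\in C_c^\infty(B;\R^N)\}.
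\]
Every function in $C_c^\infty(B)$ is a difference of two squares of such functions, so $c\in\mathcal A$ by Proposition \ref{gen}(b).

Let $b\in\mathcal A$ and $b'\in\mathcal A\cup\{\chi\}$. For $g\in C_c^\infty(B)$ we have $(b_i'\nabla g)_i\in\g$; when $b'=\chi$, this is Proposition \ref{gen}(a) with $h=(\gamma-\Delta)g$. Therefore $(b_ib_i'[\nabla g,Y])_i\in\g$ for all $Y\in C_c^\infty(B;\R^N)$. If $g_1=x_1$ and $g_2=x_1^2/2$ near the support of $Y$, then
\[
[\nabla g_1,x_1Y]-[\nabla g_2,Y]=Y+(Y\cdot e_1)e_1 .
\]
Every field in $C_c^\infty(B;\R^N)$ has this form. Thus the componentwise product $bb'$ lies in $\mathcal A$.

It follows that $(P(c_i,c_i\chi_i))_i\in\mathcal A$ for each polynomial $P$ without constant term. By \eqref{distinct}, the points $(c_i,c_i\chi_i)\in\R^2$ are nonzero and pairwise distinct. Interpolation gives $\mathcal A=\R^m$.

\textit{Step 2. For each $x\in\Omega$, the vectors $\nabla Gh(x)$, $h\in C_c^\infty(B)$, span $\R^N$.} Let $N\ge2$, and suppose that $a\in\R^N$ is orthogonal to them. Define a distribution $\Gamma$ on $\Omega$ by $\langle\Gamma,h\rangle=a\cdot\nabla Gh(x)$. It vanishes in $B$, and by \eqref{G},
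\[
(\gamma-\Delta)\Gamma=-a\cdot\nabla\boldsymbol\delta_x ,
\]
where $\boldsymbol\delta_x$ is the Dirac mass at $x$. So $\Gamma$ is analytic in the connected set $\Omega\setminus\{x\}$, and vanishes there. Then $\Gamma=P(\partial)\boldsymbol\delta_x$ for a polynomial $P$ with $(\gamma-\Delta)P(\partial)=-a\cdot\nabla$. Comparing degrees gives $a=0$.

If $N=1$, then $\gamma>0$. Take a nonzero $h\ge0$ supported on one side of $x$. The function $w=Gh$ is positive, so $w''=\gamma w>0$ between $x$ and the endpoint on the other side. Since $w'$ vanishes at that endpoint, $w'(x)\ne0$.

\textit{Step 3. From $B$ to $\Omega$.} Fix $i$, and let $Y^{[i]}$ be the tuple with $i$th entry $Y$ and all other entries zero. Let $O$ be the union of the open sets $O'\subset\Omega$ such that $Y^{[i]}\in\g$ for all $Y\in C_c^\infty(O';\R^N)$. By Step 1, $B\subset O$. Since $\chi_i\ne0$, Lemma \ref{lie} and Proposition \ref{gen}(a) show that $O$ is invariant under the flow of every $\nabla Gh$, $h\in C_c^\infty(B)$.

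By Step 2 and the inverse function theorem, compositions of these flows take any $x\in\Omega$ to all nearby points. Hence $O$ is relatively closed, and $O=\Omega$. A partition of unity and a sum over $i$ finish the proof. \hfill$\Box$

\section{Local controllability up to finitely many directions}

In this section \eqref{kalman} holds, and $(\bar u,\bar v)$ is a free solution that is smooth on $\overline Q$, with $\bar u_i>0$ on $\overline Q$. We fix a sequence $E^1,E^2,\dots$ in $C^\infty(\overline\Omega)^m$ whose span is dense in $L^2(\Omega)^m$. Constants may depend on these data and on $T$.

\begin{theorem}\label{th-loc}
There are $n\ge m$, a neighborhood $\mathcal U$ of $0$ in $X$, and a Lipschitz map $\pi:\mathcal U\to\R^n$ with $\pi(0)=0$, such that for each $y_0\in\mathcal U$ some control steers \eqref{eG} from
\[
\bar u(0)+y_0+\sum_{j=1}^n\pi_j(y_0)E^j
\]
to $\bar u(T)$ at time $T$. This control belongs to $C^2(\overline Q)$, is supported in $\operatorname{supp}\zeta\times[0,T]$, and vanishes at $t=0$ and $t=T$ with its derivatives up to order two.
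\end{theorem}

The difference $y=u-\bar u$ solves, with zero flux at the boundary,
\begin{equation}\label{lin}
\partial_ty_i=\nabla\cdot\big(d_i\nabla y_i-\chi_iy_i\nabla\bar v-\chi_i\bar u_i\nabla G(\delta\cdot y+f)-J_i\big),
\end{equation}
where $J_i=\chi_iy_i\nabla G(\delta\cdot y+f)$. We first regard $J$ as given. To each $\phi\in C^\infty(\overline Q)^m$ with $\partial_\nu\phi=0$ we associate $\psi$ and $g$ through the adjoint system
\begin{equation}\label{adj}
\begin{cases}
-\partial_t\phi_i=d_i\Delta\phi_i+\chi_i\nabla\bar v\cdot\nabla\phi_i+\delta_i\psi+g_i,\\
\psi=-G\sum_k\chi_k\nabla\cdot(\bar u_k\nabla\phi_k).
\end{cases}
\end{equation}
The sum has zero mean, so
\begin{equation}\label{psi}
(\Delta-\gamma)\psi=\sum_k\chi_k\nabla\cdot(\bar u_k\nabla\phi_k),\qquad\partial_\nu\psi=0 .
\end{equation}
Since $G$ is symmetric, solutions of \eqref{lin} satisfy
\begin{equation}\label{dual}
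\langle y(T),\phi(T)\rangle+\iint_Qy\cdot g=\langle y(0),\phi(0)\rangle+\iint_Qf\psi+\sum_i\iint_QJ_i\cdot\nabla\phi_i .
\end{equation}

The operator $\phi(t)\mapsto\psi(t)$ is bounded in every $H^j(\Omega)$, $j\ge1$, and is smooth in $t$. It is thus a lower order term, and \eqref{adj} has the usual $L^2$ parabolic regularity. Applying it with successive cutoffs in time, we find for each $k$ an integer $k'$ such that
\begin{equation}\label{reg}
\|(\phi,\psi)\|_{H^k(\Omega\times(a,b))}\le Cr^{-k'}\big(\|\phi\|_{L^2(\Omega\times(a,b+r))}+\|g\|_{H^{k'}(\Omega\times(a,b+r))}\big)
\end{equation}
whenever $0\le a<b<b+r\le T$.

Let $B_0$ be a ball with $\overline{B_0}\subset B$. By \cite[Lemma 1.1]{FI}, there is $\beta\in C^2(\overline\Omega)$ that is positive in $\Omega$, zero on $\partial\Omega$, and has no critical point outside $B_0$. Put
\[
\eta=e^{2\lambda|\beta|_\infty}-e^{\lambda\beta},\qquad\theta=\frac1t+\frac1{T-t},\qquad W=e^{-s\theta\eta},\qquad Q_0=B_0\times(0,T).
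\]

\begin{lemma}\label{carleman}
For every sufficiently large $\lambda$ there are $s_0$ and $C$ such that, for $s,r\ge s_0$, $1\le i\le m$, and all smooth $z(x,t)$ and $w(x)$ with zero normal derivative,
\begin{multline}\label{car1}
\iint_QW^2\big[(s\theta)^{-1}|\Delta z|^2+s\theta|\nabla z|^2+(s\theta)^3z^2\big]\\
\le C\iint_QW^2|\partial_tz+d_i\Delta z|^2+C\iint_{Q_0}W^2(s\theta)^3z^2,
\end{multline}
\begin{equation}\label{car2}
\int_\Omega e^{-2r\eta}w^2\le Cr^{-3}\int_\Omega e^{-2r\eta}|\Delta w-\gamma w|^2+C\int_{B_0}e^{-2r\eta}w^2 .
\end{equation}
\end{lemma}

Inequality \eqref{car1} is the Carleman estimate of \cite[Lemma 1.2]{FI}. Its well-known elliptic version \eqref{car2} follows by taking $z=w$ and absorbing $\gamma w$. Indeed, by Laplace's method, $\int_0^T\theta^kW^2dt$ is comparable to $s^{-1/2}e^{-8s\eta/T}$, uniformly in $x$.

We fix $\lambda$ so large that also $\min\eta>\frac9{10}\max\eta$. Apply \eqref{car1} to each $\phi_i$. By \eqref{psi} and \eqref{car2} with $r=s\theta(t)$,
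\[
\iint_QW^2\psi^2\le C\iint_QW^2(s\theta)^{-3}\big(|\Delta\phi|^2+|\nabla\phi|^2\big)+C\iint_{Q_0}W^2\psi^2 .
\]
Hence, for a large $s$ that is fixed for the rest of this section,
\begin{equation}\label{I}
\cI:=\iint_QW^2\big(\theta|\nabla\phi|^2+\theta^3|\phi|^2\big)\le C\iint_QW^2|g|^2+C\iint_{Q_0}W^2\big(\psi^2+\theta^3|\phi|^2\big).
\end{equation}
Put $\kappa=\frac s{10}\max\eta$, $\rho=e^{-\kappa\theta}$ and $\sigma=e^{-\kappa/(T-t)}$. Then $\rho\le\sigma$, and for some $\varepsilon_0>0$,
\begin{equation}\label{weights}
\rho^{10}\le W\le\rho^{9+\varepsilon_0}.
\end{equation}
Fix an integer $k_1>2+(N+1)/2$. Products of $\zeta\psi$ with positive powers of $\rho$ are extended by zero to smooth functions on $\R^{N+1}$. The next observability inequality removes the $m$ local terms in $\phi$ from \eqref{I}.

\begin{proposition}\label{obs}
There are $n\ge m$, $k_0$ and $C$ such that every $\phi\in C^\infty(\overline Q)^m$ with $\partial_\nu\phi=0$ satisfies
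\begin{multline}\label{obsineq}
|\phi(0)|_2^2+\|\sigma^{10}\phi\|^2_{L^2(0,T;H^1(\Omega))}\\
\le C\Big(\|\rho^6\zeta\psi\|^2_{H^{-k_1}(\R^{N+1})}+\|\sigma^6g\|^2_{H^{k_0}(Q)}+\sum_{j=1}^n\langle\phi(0),E^j\rangle^2\Big).
\end{multline}
\end{proposition}

\noindent\textit{Proof.}\quad A derivative $\partial_t^a\partial_x^b$ is said to have order $2a+|b|$, and $D^j$ denotes the collection of derivatives of order $j$. The symbol $I_0$ denotes a compact subinterval of $(0,T)$, independent of $\phi$, which may be enlarged from line to line. With $k_0\ge2m$ large, put
\[
\cE=\|\rho^9\zeta\psi\|^2_{H^{2m}(\R^{N+1})}+\|\sigma^6g\|^2_{H^{k_0}(Q)} .
\]
By \eqref{weights}, for every fixed $k$ and all $j\le2m$,
\begin{equation}\label{E}
\iint_QW^2|g|^2+\iint_{B\times(0,T)}W^2\theta^k\big(|D^j\psi|^2+|D^jg|^2\big)\le C\cE .
\end{equation}

\textit{Step 1. Weighted interior regularity.} For $(x_0,t_0)\in Q_0$, let $r=r_0/\theta(t_0)$ and
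\[
\mathcal C_r=\{|x-x_0|<r,\ |t-t_0|<r^2\}.
\]
If the constant $r_0$ is small, then $\mathcal C_r\subset B\times(0,T)$. Since $|\theta'|\le\theta^2$, the oscillations of $\theta$ and $\theta\eta$ on $\mathcal C_r$ are uniformly bounded. So $\theta$ and $W$ are comparable on $\mathcal C_r$ to their values at the center. The rescaled interior estimate for the scalar equations in \eqref{adj} reads
\[
\sum_{j\le2m}r^{2j}\iint_{\mathcal C_{r/2}}|D^j\phi|^2\le C\iint_{\mathcal C_r}\Big(|\phi|^2+\sum_{j\le2m-2}r^{2j+4}\big(|D^j\psi|^2+|D^jg|^2\big)\Big).
\]
Multiply it by the value of $W^2\theta^3$ at the center. Then sum over a covering of $Q_0$ by cylinders $\mathcal C_{r/2}$ for which the $\mathcal C_r$ have bounded overlap. This gives
\begin{equation}\label{int}
\sum_{j\le2m}\iint_{Q_0}W^2\theta^{3-2j}|D^j\phi|^2\le C(\cI+\cE).
\end{equation}

\textit{Step 2. Elimination.} Let $P_k=\partial_t+d_k\Delta$ and $\Pi_i=\prod_{k\neq i}P_k$. We call a term a remainder if it is bounded pointwise by a constant times
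\[
\mathcal R=\sum_{j\le2m-1}|D^j\phi|+\sum_{j\le2m}\big(|D^j\psi|+|D^jg|\big).
\]
By \eqref{adj}, every derivative of $P_k\phi_k$ of order $2m-2$ is a remainder. Apply $\Pi_i$ to \eqref{psi}. The left side is a remainder, as is each term in which a derivative falls on some $\bar u_k$. So is $\Delta\Pi_i\phi_k$ for $k\ne i$, because $\Pi_i$ contains the factor $P_k$. As $|\chi_i|\bar u_i$ is bounded below, $\Delta\Pi_i\phi_i$ is a remainder.

Substituting $\Delta=(P_i-\partial_t)/d_i$, we get
\[
\Delta\Pi_i=-\frac1{d_i}\prod_{k\ne i}\Big(1-\frac{d_k}{d_i}\Big)\,\partial_t^m+\widetilde\Pi_iP_i,
\]
where $\widetilde\Pi_i$ has order $2m-2$. The coefficient of $\partial_t^m$ is nonzero by \eqref{kalman}. Therefore $|\partial_t^m\phi|\le C\mathcal R$.

For $j\le2m-1$ we have $\theta^{3-4m}\le C\theta^{-2}\theta^{3-2j}$. Let $\Theta$ be large, and split $Q_0$ into the parts $\theta>\Theta$ and $\theta\le\Theta$. From \eqref{E} and \eqref{int},
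\begin{equation}\label{elim}
\iint_{Q_0}W^2\theta^{3-4m}|\partial_t^m\phi|^2\le C\Theta^{-2}\cI+C\cE+C\|\phi\|^2_{H^{2m}(\Omega\times I_0)} .
\end{equation}
Here $I_0$ depends on $\Theta$, but $C$ does not.

\textit{Step 3. A Hardy inequality in time.} Fix $x$ and $k\in\R$, and let $\Phi=-\theta'\theta^kW^2$. Then
\[
\Phi'=\big(2s\eta\,\theta'^2-\theta''-k\theta'^2/\theta\big)\theta^kW^2 .
\]
At both ends of $(0,T)$ we have $\Phi\to0$, $\theta'^2/\theta^4\to1$ and $\theta''=O(\theta^3)$. Hence $\Phi'\ge C^{-1}\theta^{k+4}W^2-C\mathbf 1_{I_0}$, uniformly in $x$. Also $|\Phi|\le\theta^{k+2}W^2$. For $z$ smooth on $[0,T]$, the identity $\int\Phi'z^2=-2\int\Phi zz'$ and Young's inequality give
\[
\int_0^TW^2\theta^{k+4}z^2\,dt\le C\int_0^TW^2\theta^k|z'|^2\,dt+C\int_{I_0}z^2\,dt .
\]
Using this $m$ times, we obtain
\[
\iint_{Q_0}W^2\theta^3|\phi|^2\le C\iint_{Q_0}W^2\theta^{3-4m}|\partial_t^m\phi|^2+C\|\phi\|^2_{H^{2m}(\Omega\times I_0)} .
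\]
Combine this with \eqref{I}, \eqref{E} and \eqref{elim}, and fix $\Theta$ large enough to absorb $C\Theta^{-2}\cI$. Then
\begin{equation}\label{I2}
\cI\le C\cE+C\|\phi\|^2_{H^{2m}(\Omega\times I_0)} .
\end{equation}

\textit{Step 4. Weakening the observation.} Put $\Psi=\zeta\psi$. A positive power of $\rho$ absorbs every power of $\theta$, so
\begin{align*}
\|\rho^9\Psi\|^2_{H^{2m}}&=\big\langle\rho^6\Psi,\ \rho^3(1-\Delta_{x,t})^{2m}(\rho^9\Psi)\big\rangle\\
&\le C\|\rho^6\Psi\|_{H^{-k_1}}\|\rho^{11}\Psi\|_{H^{4m+k_1}} .
\end{align*}
Apply \eqref{reg} on time intervals of length comparable to $\theta^{-2}$, on each of which $\rho$ varies by a bounded factor, and sum. For $k_0$ large, this gives
\[
\|\rho^{11}\Psi\|^2_{H^{4m+k_1}}\le C\big(\|\rho^{10}\phi\|_2^2+\|\sigma^6g\|^2_{H^{k_0}}\big)\le C\big(\cI+\|\sigma^6g\|^2_{H^{k_0}}\big).
\]
We insert these bounds in \eqref{I2} and absorb $\cI$ by Young's inequality.

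On $(T/2,T)$ we have $\sigma^{10}\le CW$. On $(0,T/2)$, the energy estimate for \eqref{adj} bounds $\phi$ in $L^\infty L^2\cap L^2H^1$ by the $L^2$ norms of $\phi$ on $\Omega\times(T/2,3T/4)$ and of $g$ on $\Omega\times(0,3T/4)$. Consequently
\begin{multline}\label{compact}
|\phi(0)|_2^2+\|\sigma^{10}\phi\|^2_{L^2(0,T;H^1(\Omega))}\\
\le C\big(\|\rho^6\Psi\|^2_{H^{-k_1}}+\|\sigma^6g\|^2_{H^{k_0}}+\|\phi\|^2_{H^{2m}(\Omega\times I_0)}\big).
\end{multline}

\textit{Step 5. The compact term.} Suppose that \eqref{obsineq} fails for every $n$ and $C$. Then there are $\phi^n$ for which its left side equals $1$, while the bracket on its right side, with $n$ terms in the sum, is at most $1/n$. By \eqref{reg}, the sequence is bounded in $H^{2m+1}(\Omega\times(0,T'))$ for every $T'<T$. A subsequence converges in $H^{2m}$ on all these cylinders to a solution $\phi$ of \eqref{adj} with $g=0$.

The trace $\phi(0)$ is orthogonal to every $E^j$, so it vanishes. The operator $H=-\operatorname{diag}(d_i)\Delta$, with the Neumann condition, is self-adjoint and nonnegative, and
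\[
|\partial_t\phi-H\phi|_2\le C\big(|H^{1/2}\phi|_2+|\phi|_2\big).
\]
By the backward uniqueness theorem \cite{BT}, applied after reversing time, a strong solution of this inequality that vanishes at $t=0$ vanishes identically. Thus $\phi=0$. The right side of \eqref{compact} then tends to zero along the subsequence, which is a contradiction. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-loc}.}\quad
\textit{Step 1. Construction of the control.} Let $y_0\in X$ and $J$ be given, with
\[
\cN=|y_0|_p+\|\sigma^{-10}J\|_{L^\infty(0,T;L^p(\Omega))}<\infty .
\]
By Proposition \ref{obs}, the expression $\langle y_0,\phi(0)\rangle+\sum_i\iint_QJ_i\cdot\nabla\phi_i$ is a linear functional, of norm at most $C\cN$, of the element
\[
\big(\sigma^6g,\ \rho^6\zeta\psi,\ (\langle\phi(0),E^j\rangle)_{j\le n}\big)\in H^{k_0}(Q)^m\times H^{-k_1}(\R^{N+1})\times\R^n .
\]
Extend it by continuity, and by zero on the orthogonal complement of these elements. We obtain $\Xi\in(H^{k_0}(Q)^m)^*$, $f_0\in H^{k_1}(\R^{N+1})$ and $\pi\in\R^n$, all linear in $(y_0,J)$ and of norm at most $C\cN$, such that
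\[
\langle y_0,\phi(0)\rangle+\sum_i\iint_QJ_i\cdot\nabla\phi_i=\langle\Xi,\sigma^6g\rangle-\iint_Qf_0\rho^6\zeta\psi-\sum_j\pi_j\langle\phi(0),E^j\rangle .
\]
Put $f=\rho^6\zeta f_0$. By the Sobolev embedding, $f$ has the regularity and vanishing properties in the theorem, and $|f(t)|_\infty\le C\cN\sigma(t)^6$.

Let $y\in C([0,T];X)$ solve \eqref{lin} with $y(0)=y_0+\sum\pi_jE^j$. Its norm is at most $C\cN$. If $g$ is smooth on $\overline Q$ and vanishes near $t=T$, then the solution of \eqref{adj} with $\phi(T)=0$ is smooth. For such $g$, \eqref{dual} gives
\begin{equation}\label{weak}
\Big|\iint_Qy\cdot g\Big|=|\langle\Xi,\sigma^6g\rangle|\le C\cN\|\sigma^6g\|_{H^{k_0}(Q)} .
\end{equation}

\textit{Step 2. Decay of the state.} Let $S(t,t')$ be the evolution operator of \eqref{lin} with $f=0$ and $J=0$. By the usual heat semigroup estimates, it maps $L^2$ to $L^p$ with norm at most $C(t-t')^{-N/4}$. Take $t$ close to $T$ and put $\tau=(T-t)^2$. On $[t-\tau,t]$ the weight $\sigma$ varies by a bounded factor, so Duhamel's formula gives
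\begin{equation}\label{duh}
|y(t)-S(t,t')y(t')|_p\le C\cN\sigma(t)^6,\qquad t-\tau\le t'\le t.
\end{equation}
Let $|z|_{p/(p-1)}\le1$. The function $\phi(t')=S(t,t')^*z$ solves \eqref{adj} with zero source for $t'<t$, and $|\phi(t')|_2\le C(t-t')^{-N/4}$. Let $b$ be a rescaled bump function with integral one, supported in $(t-\tau,t-\tau/2)$. By \eqref{reg},
\[
\|\sigma^6b\phi\|_{H^{k_0}(Q)}\le C\tau^{-C}\sigma(t)^6 .
\]
Pair the difference in \eqref{duh} with $z$, average against $b(t')$, and use \eqref{weak} with $g=b\phi$. We get $|\langle y(t),z\rangle|\le C\cN\tau^{-C}\sigma(t)^6$. Hence
\begin{equation}\label{decay}
|y(t)|_p+|f(t)|_\infty\le C\cN\sigma(t)^5\qquad(0\le t<T),
\end{equation}
and in particular $y(T)=0$.

\textit{Step 3. The nonlinear system.} Consider the map
\[
(y_0,J)\longmapsto\big(\chi_iy_i\nabla G(\delta\cdot y+f)\big)_i .
\]
By \eqref{G} and \eqref{decay}, it is a bounded quadratic map from $X\times\sigma^{10}L^\infty(0,T;L^p)$ to $\sigma^{10}L^\infty(0,T;L^p)$. For small $y_0$, it is therefore a contraction in $J$ on a small ball. Its fixed point is Lipschitz in $y_0$ and vanishes at $y_0=0$, and the same holds for the associated vector $\pi$. At the fixed point, $u=\bar u+y$ solves \eqref{eG} and $u(T)=\bar u(T)$. \hfill$\Box$

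\section{Proof of Theorems \ref{th-app} and \ref{th-exact}}

We use the following classical fact: since $\Omega$ is connected, every function in $C_c^\infty(\Omega)$ with zero mean is the divergence of a field in $C_c^\infty(\Omega;\R^N)$.

\begin{lemma}\label{reach}
Assume \eqref{H} and \eqref{distinct}. Suppose that the free solution $\tilde u$ starting from $u_0\in\cP$ exists on $[0,t_1]$, $t_1>0$. Let $w\in\cP$ be smooth and positive on $\overline\Omega$. Let $Z^1,\dots,Z^k\in C_c^\infty(\Omega;\R^N)^m$, $k\ge0$, and put $F(s)=\cT_{Z^1}(s_1)\cdots\cT_{Z^k}(s_k)$. Then, for every $\varepsilon>0$, there are controls $f_s\in C_c^\infty(B\times(0,t_1))$, $|s|\le1$, whose solutions $u^s$ starting from $u_0$ exist on $[0,t_1]$, depend continuously on $s$, and satisfy
\[
|u^s(t_1)-F(s)w|_p<\varepsilon .
\]
\end{lemma}

\noindent\textit{Proof.}\quad The state $\tilde w=\tilde u(t_1)$ is smooth and positive. Multiply $w-\tilde w$ by a cutoff in $C_c^\infty(\Omega;[0,1])$ that equals $1$ outside a thin boundary layer, and subtract small multiples of $\zeta$ to restore zero means. This gives $g\in C_c^\infty(\Omega)^m$ with zero means, such that $\tilde w+g$ is positive and as close to $w$ in $X$ as we wish.

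Write $g_i=-\nabla\cdot Y_i$ with $Y_i\in C_c^\infty(\Omega;\R^N)$. As in \cite{Moser}, the path $\tilde w_i+rg_i$, $0\le r\le1$, solves the continuity equation with velocity $Y_i/(\tilde w_i+rg_i)$. The push-forward $F_0$ by the time-one maps of these velocities therefore satisfies $F_0\tilde w=\tilde w+g$. Freezing the velocities on short intervals of $r$ expresses these maps as $C^1$ limits of products of autonomous, compactly supported flows. By Theorem \ref{th-transport} and Lemma \ref{lie}, the map $(s,u)\mapsto F(s)F_0u$ is realizable.

Realize it on the compact set $\{|s|\le1\}\times\tilde u([0,t_1])$, with a small error and a small duration $\tau<t_1$. Use no control before $t_1-\tau$, and the realizing controls afterwards. Then $u^s(t_1)$ is close to $F(s)F_0\tilde u(t_1-\tau)$. The operators $F(s)$, $|s|\le1$, are uniformly bounded, and $\tilde u(t_1-\tau)\to\tilde w$ as $\tau\to0$. So the estimate follows by choosing first $g$, and then the error and the duration. Continuity in $s$ follows from Proposition \ref{wp}. \hfill$\Box$

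\bigskip

\noindent\textbf{Proof of Theorem \ref{th-app}.}\quad Assume \eqref{distinct}. By density we may suppose that $u_T$ is smooth and positive on $\overline\Omega$, and that $\varepsilon\le1$. Divide $[0,T]$ into equal intervals so short that free solutions with data of norm at most $|u_0|_p+|u_T|_p+1$ exist on each of them. On each interval in turn, apply Lemma \ref{reach} with $k=0$ and $w=u_T$. At the end of every interval the state is within $\varepsilon$ of $u_T$. This proves (i).

Conversely, if $\chi_i=0$, then $u_i(T)$ does not depend on the control. If $(d_i,\chi_i)=(d_j,\chi_j)$ with $i\ne j$, then $M_ju_i-M_iu_j$ solves a homogeneous linear parabolic equation. When it vanishes initially, it vanishes at time $T$ for every control. In both cases (i) fails. \hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{th-exact}.}\quad Choose $t_1\in(0,T)$ such that the free solution starting from $u_0$ exists on $[0,t_1]$. By Proposition \ref{wp}, $\bar u$ is smooth and positive on $\overline\Omega\times[t_1,T]$. Put $w=\bar u(t_1)$.

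Let $E^1,\dots,E^m$ be the constant functions given by the standard basis of $\R^m$. Choose $E^j\in C_c^\infty(\Omega)^m$, $j>m$, with zero means, so that the whole sequence has dense span in $L^2(\Omega)^m$. Theorem \ref{th-loc} on $[t_1,T]$ provides $n$, $\mathcal U$ and $\pi$. If $y_0\in\mathcal U$ has zero means, conservation of mass forces
\begin{equation}\label{mass}
\pi_1(y_0)=\dots=\pi_m(y_0)=0 .
\end{equation}

For $m<j\le n$, write $E^j_i=-\nabla\cdot(w_iZ^j_i)$ with $Z^j\in C_c^\infty(\Omega;\R^N)^m$. For $s=(s_{m+1},\dots,s_n)$, let $F(s)$ be the product of the operators $\cT_{Z^j}(s_j)$. Since $w$ is smooth,
\[
\Big|F(s)w-w-\sum_{j=m+1}^ns_jE^j\Big|_p\le C|s|^2\qquad(|s|\le1).
\]
Let $0<R\le1$. As \eqref{kalman} implies \eqref{distinct}, we can apply Lemma \ref{reach} with $\varepsilon=R^2$. The function
\[
y_0(s)=u^s(t_1)-w-\sum_{j=m+1}^ns_jE^j
\]
is continuous in $s$ and has zero means. For $|s|\le R$ it satisfies $|y_0(s)|_p\le(C+1)R^2$.

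Since $\pi$ is Lipschitz and $\pi(0)=0$, for small $R$ the map $s\mapsto(\pi_j(y_0(s)))_{m<j\le n}$ sends the ball $|s|\le R$ continuously into itself. By Brouwer's theorem it has a fixed point $s^*$. In view of \eqref{mass},
\[
u^{s^*}(t_1)=\bar u(t_1)+y_0(s^*)+\sum_{j=1}^n\pi_j(y_0(s^*))E^j .
\]
Theorem \ref{th-loc} steers this state to $\bar u(T)$ at time $T$. The two controls join at $t_1$ to give a $C^2$ control, which is admissible after the correction of its mean described in Section 2. By Proposition \ref{wp}, $u(t)\in\cP$ for all $t$. \hfill$\Box$

\end{document}
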